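# Safe Meta-Reinforcement Learning via Memory: Polylogarithmic Anytime Violation in Polynomial Time for Recoverable Tasks with Few Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime safety guarantees in meta-reinforcement learning start from a meta-policy that is safe for every task. We ask whether such a policy can be computed. Consider a known family of $M$ finite constrained MDPs with effective horizon $T=1/(1-\gamma)$. Suppose that some unknown stationary policy is safe in all of them and returns to a known state, from anywhere, within $B$ steps in expectation. Finding a stationary policy with violation $o(T)$ is NP-hard even for two tasks. For any fixed number of constraints, we give a polynomial-time meta-policy with memory whose violation is $O(B^2\log^2(2T)\log(M/\delta))$ on each task, at all times simultaneously, with probability $1-\delta$. The bound does not depend on the numbers of states and actions, and it needs no similarity or separation between tasks. A safety margin of the same size yields zero violation. The best horizon exponent rises from $0$ to $1/2$ in two cases: when the number of constraints is unrestricted, under the randomized Exponential Time Hypothesis, and when tasks with common budgets need two or more safe policies.

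## 1 Introduction

Safe meta-reinforcement learning (safe meta-RL) uses a family of training tasks to prepare an agent for a constrained task whose identity is unknown (Khattar et al., 2023; Cho & Sun, 2024). Anonymous (n.d.) and Xu & Zhu (2025) require *anytime safety*: the constraints must hold throughout adaptation. Their adaptation step is designed to preserve safety, so the guarantee rests on an initial meta-policy that is safe for all tasks. The analysis of Anonymous (n.d.) takes this policy to be the exact solution of a nonconvex program. Ni & Kamgarpour (2026) obtain it from an oracle.

Neither analysis bounds the work needed to find this policy. When tasks have different dynamics, the problem is an instance of multi-model planning, which is computationally hard (Steimle et al., 2021). An agent could instead learn the test task, but the resulting bounds grow polynomially with the number of tasks or states (Chen et al., 2022; Liu et al., 2021). This leaves a basic question: *if a common safe policy exists, can an efficient agent be almost as safe without finding it?*

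**Main contribution.** We answer this question for finite, known task families that are *recoverable*: the safe policy returns to a known state within $B$ steps in expectation.

(i) **Polylogarithmic anytime violation.** For a fixed number $p$ of constraints, a polynomial-time meta-policy with memory keeps its expected future cost within $O(B^2\log^2(2T)\log(M/\delta))$ of the budget at all times, with probability $1-\delta$ (Theorem 1). Costs have scale $T$, so the relative violation is $\tilde O(B^2\log M/T)$. With a margin, the violation is zero, and prescribed reward levels attained by the safe policy are nearly matched (Corollary 1).

(ii) **Many constraints, or no common safe policy.** If $N$ unknown recoverable policies cover the tasks, with common budgets when $N>1$, the violation is $\tilde O(B^{3/2}\sqrt{NT\log M})$. The running time is then polynomial in $p$ as well (Theorem 2).

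(iii) **Matching horizon exponents.** Theorem 3 gives the lower bounds in Table 1. In particular, under a standard complexity hypothesis, the number of constraints alone separates polylogarithmic violation from violation of order about $\sqrt T$.

Table 1: Violation in polynomial time for finite, known, recoverable task families. The notation $\tilde O$ hides logarithms of $T$ and $1/\delta$.

| Meta-policy | Safe policies | Constraints | Upper bound | Lower bound |
|---|---|---|---|---|
| Stationary | One | $p=1$ | $T$ (trivial) | $\Omega(T)$, unless P = NP |
| With memory | One | $p$ fixed | $\tilde O(B^2\log M)$ | $\Omega(B\log M/\log B)$, unless NP = RP |
| With memory | One | Any $p$ | $\tilde O(B^{3/2}\sqrt{T\log M})$ | $T^{1/2-\eta}$, under randomized ETH |
| With memory | $N\ge2$, common budgets | Any $p$ | $\tilde O(B^{3/2}\sqrt{NT\log M})$ | $\Omega(\sqrt{NT})$ for $N\le T$ |

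The method takes a cue from Lemma 1 of Anonymous (n.d.), whose remainder is linear in an average divergence between policies. We prove an estimate of that shape for a divergence between *tasks*. It lets us replace the family by two averaged tasks per constraint, at an error proportional to the information that the agent gains. The total information available is $\log M$.

**Related works.** Appendix A discusses earlier results and credits the tools we use.

## 2 Problem Statement

**Tasks.** The family $\Gamma$ has $M\ge2$ tasks. They share finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal O$, and a discount factor $\gamma$. Put $T=1/(1-\gamma)$. An observation $o$ specifies the next state, a reward $r(o)\in[0,1]$ and costs $c_1(o),\dots,c_p(o)\in[0,1]$. Task $\tau$ has an initial distribution $\rho_\tau$, a kernel $K_\tau(o\mid s,a)$ and budgets $d_{i,\tau}\ge0$. Thus dynamics, rewards and costs may all vary between tasks. The agent knows every model in $\Gamma$, but not which one it faces.

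**Policies.** A stationary policy maps states to distributions over actions. A policy with memory may use the whole history. Write $J_{c_i,\tau}(\pi)=\mathbb E_\tau^\pi\sum_{t\ge0}\gamma^tc_i(o_t)$, and define $J_\tau(\pi)$ likewise for the reward.

**Anytime safety.** Let $\mathcal F_t$ contain the history up to $s_t$ and the agent's earlier coin tosses. The expected cost from time $t$ onward is
$$V_{i,\tau}(t)=\mathbb E_\tau\Big[\sum_{u\ge0}\gamma^uc_i(o_{t+u})\,\Big|\,\mathcal F_t\Big].$$
A meta-policy is *$(\Delta,\delta)$-anytime safe* if, for each $\tau$, with probability at least $1-\delta$,
$$V_{i,\tau}(t)\le d_{i,\tau}+\Delta\qquad\text{for all } t\ge0\text{ and all } i.$$

**Efficiency.** A meta-policy is *efficient* if a randomized algorithm, given the models, chooses the action at time $t$ in time polynomial in the input length, $T$ and $t$. Our upper bounds count arithmetic operations. For rational input, the posterior used below can be stored exactly. All other computed quantities enter through additive errors, so polynomial precision suffices.

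**Notation.** The squared Hellinger distance is $H^2(P,Q)=1-\sum\sqrt{PQ}$. It is convex in each argument and satisfies $\mathrm{TV}^2\le2H^2\le D_{KL}$. It is half a squared Euclidean distance between square roots. Hence, for independent $\tau,\tau'$ with the same law and any $Q$,
$$\mathbb E\,H^2(P_\tau,P_{\tau'})\le2\,\mathbb E\,H^2(P_\tau,Q).\tag{1}$$
The letter $C$ denotes a universal constant.

## 3 Safe Meta-RL Framework

The framework takes a home state $s^\circ$ and an integer $B\ge1$ as inputs. Set
$$L=2B\lceil\log_2(2T)\rceil,\quad \varepsilon=B/T,\quad g_{i,\tau}=\min\{1,(d_{i,\tau}+B)/T\},\quad \varphi(s)=B\,\mathbf 1\{s\ne s^\circ\}.$$

### 3.1 Safe policy adaptation

Time is divided into blocks. A block ends at the next arrival at $s^\circ$ or after $L$ steps, whichever comes first. For a block with states $s_0,\dots,s_\ell$, define
$$F_i^{g}=\sum_{u<\ell}\gamma^u\big(c_i(o_u)-g\big)+\gamma^\ell\varphi(s_\ell)-\varphi(s_0),\qquad g\in[0,1].$$
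This is the excess cost over the rate $g$, with a charge for failing to return home. It is affine in $g$ and satisfies $|F_i^g|\le2L$. For fixed $s_0$, its values lie in an interval of length $2L$.

A *block policy* $\sigma$ may use the history within the block. Fix the starting state. Let $P_\tau^\sigma$ be the law of the block in task $\tau$, and put $f_{i,\tau}(\sigma)=\mathbb E_{P^\sigma_\tau}F_i^{g_{i,\tau}}$.

The agent maintains the posterior $\beta_t(\tau)\propto\prod_{u<t}K_\tau(o_u\mid s_u,a_u)$. When a block starts at time $t$, its prediction is $\hat P^\sigma=\sum_\tau\beta_t(\tau)P^\sigma_\tau$. It then seeks a random block policy $\sigma$ such that
$$\mathbb E_\sigma\,G_{i,\tau}(\sigma)\le\alpha\ \text{ for all }i,\tau,\qquad G_{i,\tau}(\sigma)=f_{i,\tau}(\sigma)-\Lambda H^2(P^\sigma_\tau,\hat P^\sigma).\tag{2}$$
Here $\alpha\ge0$ is a tolerance and $\Lambda=704\lambda L$, for a parameter $\lambda>0$. Problem (2) permits excess cost in a task only in proportion to the evidence that the block would provide for that task.

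### 3.2 Averaged tasks

For a distribution $b$ on $\Gamma$ and $x=(s,a)$, define
$$K_b(\cdot|x)=\mathbb E_{\tau\sim b}K_\tau(\cdot|x),\qquad v_b(x)=\mathbb E_{\tau,\tau'\sim b}H^2\big(K_\tau(\cdot|x),K_{\tau'}(\cdot|x)\big).$$
Let $Q_b^\sigma$ be the law of a block under $K_b$. This model redraws the task at every step, whereas the real task stays fixed.

To measure the discrepancy, imagine an alarm that rings with probability $v_b(x_u)$ just before observation $u$. The policy does not hear it. The probability of at least one alarm is
$$z_b(\sigma)=\mathbb E_{Q^\sigma_b}\Big[1-\prod_{u<\ell}(1-v_b(x_u))\Big].$$

**Proposition 1.** *For every $b$, every block policy $\sigma$ and every law $P'$ on blocks,*

*(a)* $\ \mathrm{TV}\big(\mathbb E_{\tau\sim b}P^\sigma_\tau,\,Q_b^\sigma\big)\le206\,z_b(\sigma)$;

*(b)* $\ \mathbb E_{\tau\sim b}H^2(P^\sigma_\tau,Q^\sigma_b)\le17\,z_b(\sigma)$;

*(c)* $\ z_b(\sigma)\le352L\ \mathbb E_{\tau\sim b}H^2(P^\sigma_\tau,P')$.

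The proof is in Appendix B.2. An individual task can be at total variation distance of order $\sqrt{z_b}$ from $Q_b^\sigma$. Part (a) says that these first-order errors cancel in the mixture.

## 4 Algorithm

### 4.1 Planning for given multipliers

Let $w$ be a probability distribution on pairs $(i,\tau)$, serving as the multipliers of (2). Put $f_w=\mathbb E_w f_{i,\tau}$. We use two surrogates for $f_w$.

**Split surrogate.** Draw $(i,\tau)\sim w$ and then $e\sim\mathrm{Bernoulli}(g_{i,\tau})$. For $j=(i,e)$, let $\omega_j$ be its probability, let $b_j$ be the conditional law of $\tau$, and put $F_j=F_i^e$. Omit $j$ if $\omega_j=0$. Since $F_i^g$ is affine in $g$,
$$f_w(\sigma)=\sum_j\omega_j\,\mathbb E_{\tau\sim b_j}\mathbb E_{P_\tau^\sigma}F_j.\tag{3}$$
The split surrogate is
$$\hat f_w(\sigma)=\sum_j\omega_j\big(\mathbb E_{Q_{b_j}^\sigma}F_j-\lambda z_{b_j}(\sigma)\big).\tag{4}$$

**Pooled surrogate.** Let $b$ be the law of $\tau$ under $w$, and put $\bar F=\mathbb E_wF_i^{g_{i,\tau}}$. The pooled surrogate is
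$$\hat f_w(\sigma)=\mathbb E_{Q_b^\sigma}\bar F-\lambda z_b(\sigma).\tag{5}$$

**Proposition 2.** *A block policy $\sigma_w$ with $\hat f_w(\sigma_w)\le\min_\sigma\hat f_w(\sigma)+\varepsilon$ can be computed in time polynomial in the input size, multiplied by $(pLT(1+\lambda))^{O(p)}$ for (4) and by $(LT(1+\lambda))^{O(1)}$ for (5).*

The proof is in Appendix B.3.

### 4.2 Dual method

The quantity $G_{i,\tau}(\sigma)$ has an unbiased estimate in $[-2L-\Lambda,2L]$. For $f_{i,\tau}$, simulate one block. For the Hellinger term, draw a block from $(P_\tau^\sigma+\hat P^\sigma)/2$ and evaluate $(\sqrt{P_\tau^\sigma}-\sqrt{\hat P^\sigma})^2/(P_\tau^\sigma+\hat P^\sigma)$ at it. These simulations use only the known models.

**Algorithm 1** Safe meta-policy with memory

Set $D=4L+\Lambda$ and $R=\lceil D^2\log(Mp)/\varepsilon^2\rceil$. At the start of each block:

1. Let $w_1$ be uniform.
2. For $n=1,\dots,R$, compute $\sigma_{w_n}$, draw estimates $\hat G_n(i,\tau)$ of $G_{i,\tau}(\sigma_{w_n})$, and set
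$$w_{n+1}\propto w_n\exp\big(\sqrt{8\log(Mp)/R}\ \hat G_n/D\big).$$
3. Draw $n$ uniformly from $\{1,\dots,R\}$. Execute $\sigma_{w_n}$ for the block, updating the posterior after each observation.

**Proposition 3.** *If $\mathbb E_wG_{i,\tau}(\sigma_w)\le\alpha-\varepsilon$ for every $w$, then the policy executed in step 3 satisfies (2).*

The proof is in Appendix B.3.

## 5 Theoretical Results

**Assumption 1** (Common safe policy). *There is a stationary policy $\pi^\circ$ with $J_{c_i,\tau}(\pi^\circ)\le d_{i,\tau}$ for all $i$ and $\tau$.*

**Assumption 2** (Recovery). *Under $\pi^\circ$, in every task and from every state, the expected time until the next arrival at $s^\circ$ is at most $B$.*

The agent is not given $\pi^\circ$. Assumption 1 corresponds to the feasibility assumption of Anonymous (n.d.). Assumption 2 replaces their visitation assumption, and neither implies the other: ours concerns one policy, but all starting states. It holds, for example, when a system is reset after at most $B$ steps. We may take $B\le T$, since the bounds below are otherwise trivial.

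### 5.1 Anytime safety with a common safe policy

The first statement shows that (2) is feasible. The second shows that solving it gives anytime safety. Both are proved in Appendix B.4.

**Lemma 1.** *If a stationary policy $\pi$ meets the conditions of Assumptions 1 and 2 in task $\tau$, then $f_{i,\tau}(\pi)\le\varepsilon$ for every $i$ and every starting state.*

**Proposition 4.** *If (2) holds in every block, conditionally on the past, then the meta-policy is $(\Delta,\delta)$-anytime safe for every $\delta\in(0,1)$, with*
$$\Delta=2B+L+\alpha T+\tfrac\Lambda2\log(M/\delta).$$
*The same expression with $\delta=1$ bounds $J_{c_i,\tau}-d_{i,\tau}$.*

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Run Algorithm 1 with the split surrogate and $\lambda=500L$. For every $\delta\in(0,1)$, it is $(\Delta,\delta)$-anytime safe with*
$$\Delta=CB^2\log^2(2T)\log(M/\delta).\tag{6}$$
*Also, $J_{c_i,\tau}\le d_{i,\tau}+CB^2\log^2(2T)\log M$ for all $i,\tau$. The meta-policy is efficient for each fixed $p$.*

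The proof is in Appendix B.5. No margin is required. If one is available, the violation can be removed.

**Corollary 1.** *Fix $p$, let $\Delta$ be as in (6), and let numbers $R_\tau$ be given. Suppose that a stationary policy $\pi^\circ$ satisfies Assumption 2, and that $J_{c_i,\tau}(\pi^\circ)\le d_{i,\tau}-\Delta$ and $J_\tau(\pi^\circ)\ge R_\tau$ for all $i,\tau$. Then an efficient meta-policy is $(0,\delta)$-anytime safe and has $J_{c_i,\tau}\le d_{i,\tau}$ and $J_\tau\ge R_\tau-\Delta$ in every task.*

To see this, apply Theorem 1 with budgets $d_{i,\tau}-\Delta$ and with the additional cost $1-r$, whose budget is $T-R_\tau$.

### 5.2 Many constraints and no common safe policy

**Theorem 2.** *Let $N\le M$ and $\delta\in(0,1)$ be given. Suppose that there are $N$ stationary policies such that, in each task, one of them meets the conditions of Assumptions 1 and 2. If $N>1$, suppose also that the budgets do not depend on the task. Run Algorithm 1 with the pooled surrogate and $\lambda=\sqrt{LNT/\log(M/\delta)}$. It is efficient for unrestricted $p$, and it is $(\Delta,\delta)$-anytime safe with*
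$$\Delta=C\,(B\log(2T))^{3/2}\sqrt{NT\log(M/\delta)}.$$

The proof is in Appendix B.5. The agent knows neither the $N$ policies nor which task each one serves.

### 5.3 Lower bounds

The lower bounds concern only the *initial violation* $\max_{i,\tau}(J_{c_i,\tau}-d_{i,\tau})$. All instances start at $s^\circ$, so the bounds also apply to anytime safety. The randomized Exponential Time Hypothesis (ETH) states that 3-SAT on $n$ variables needs randomized time $2^{\Omega(n)}$.

**Theorem 3.** *Each statement below holds for budgets that do not depend on the task. In (a)–(c), the input is promised to satisfy Assumptions 1 and 2.*

*(a) Fix a rational $\gamma\in[1/2,1)$. Unless P = NP, no polynomial-time algorithm always finds a stationary policy with initial violation at most $T/140$, even when $M=2$, $p=1$ and $B=3$.*

*(b) Fix an integer $k\ge1$. Unless NP = RP, no efficient meta-policy always has initial violation at most $kB/1000$, even when $p=1$ and $M\le B^k$.*

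*(c) Fix $\eta\in(0,1/2)$. Under randomized ETH, no efficient meta-policy always has initial violation at most $T^{1/2-\eta}$, even when $B\le T^\eta$ and $M=p\le T^3$.*

*(d) For $2\le N\le T$, there is an instance satisfying the conditions of Theorem 2, with $M=N$ and $p=B=1$, on which every meta-policy has initial violation at least $\sqrt{NT}/32$.*

The proof is in Appendix B.6. Parts (a), (b) and (d) adapt standard constructions. They show that Theorem 1 needs memory, some dependence on $B$, and a common safe policy. Part (c) is the main lower bound. It shows that the exponential dependence on $p$ in our running time cannot be made polynomial while keeping the guarantee (6).

## 6 Conclusion

For a finite, known family of recoverable tasks with few constraints, the existence of a common safe policy is enough for an efficient agent to be nearly as safe at all times. The agent needs memory, but it does not have to find that policy or identify the task. With many constraints (under randomized ETH), or without a common safe policy, the best horizon exponent is $1/2$.

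## References

Anonymous. Safe meta-reinforcement learning via dual-method-based policy adaptation: Near-optimality and anytime safety guarantee. Manuscript, n.d.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

X. Chen, J. Hu, C. Jin, L. Li, and L. Wang. Understanding domain randomization for sim-to-real transfer. *ICLR*, 2022.

M. Cho and C. Sun. Constrained meta-reinforcement learning for adaptable safety guarantee with differentiable convex programming. *AAAI*, 2024.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

B. Hao and T. Lattimore. Regret bounds for information-directed reinforcement learning. *NeurIPS*, 2022.

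J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.

R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

V. Khattar et al. A CMDP-within-online framework for meta-safe reinforcement learning. *ICLR*, 2023.

J. Z. Kolter and A. Ng. Near-Bayesian exploration in polynomial time. *ICML*, 2009.

Z. Li, S. Tang, and N. Azizan. Safe meta-reinforcement learning via information space reachability. arXiv:2609.15915, 2026.

M. Littman. Memoryless policies: Theoretical limitations and practical results. *Simulation of Adaptive Behavior*, 1994.

T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, and C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*, 2021.

W. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 1991.

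P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. *STOC*, 2017.

J. Neveu. *Discrete-Parameter Martingales*. North-Holland, 1975.

T. Ni and M. Kamgarpour. Constrained meta reinforcement learning with provable test-time safety. arXiv:2601.21845, 2026.

J. Sorg, S. Singh, and R. Lewis. Variance-based rewards for approximate Bayesian reinforcement learning. *UAI*, 2010.

L. Steimle, D. Kaufman, and B. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.

S. Wang and N. Si. Non-rectangular average-reward robust MDPs: Optimal policies and their transient values. arXiv:2603.00945, 2026.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

S. Xu and M. Zhu. Efficient safe meta-reinforcement learning: Provable near-optimality and anytime safety. *NeurIPS*, 2025.

Q. Zuo, Z. Wang, and F. He. FlexDOME: Efficient primal-dual policy optimization with constant strong constraint violation in online CMDPs. arXiv:2602.10917, 2026.

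# Appendix

## A Related Works

**Safe meta-RL.** Anonymous (n.d.), Xu & Zhu (2025) and Ni & Kamgarpour (2026) study how to improve a policy that is already safe for all tasks. We study how to obtain one. Theorem 3(a) rules out a general polynomial-time implementation of this step with stationary policies. Corollary 1 implements it with memory, under its stated conditions. Li et al. (2026) approach safe meta-RL through reachability in an information space.

**Robust planning and online learning.** Hardness of planning with coupled model uncertainty is well known (Wiesemann et al., 2013; Steimle et al., 2021). Chen et al. (2022) show that memory helps in finite families of unconstrained tasks. They use a planning oracle and compare with each task's optimum, which is a stronger benchmark than ours. Their gap scales as $\sqrt{M^3T}$, or as $M^3$ times logarithms for separated tasks.

Wang & Si (2026) obtain a constant-order transient loss for a single average-reward objective, relative to the worst model's optimal gain. Here each task has its own vector of budgets. Liu et al. (2021) and Zuo et al. (2026) obtain bounded cumulative violation in an unknown constrained MDP. Such bounds depend on the size of that MDP.

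**Tools.** Planning in an averaged MDP with a bonus appears in Kolter & Ng (2009) and Sorg et al. (2010). Hao & Lattimore (2022) use an information bonus. Problem (2) and the telescoping of the log posterior follow the estimation-to-decisions principle of Foster et al. (2021). That principle does not supply an efficient solver, which is the issue here. Belief discretization follows Lovejoy (1991). Lemma 2(b) is a known form of Hellinger subadditivity (Jayram, 2009; see also Foster et al., 2021). The reductions in Theorem 3(a,b) are in the style of Littman (1994) and Steimle et al. (2021), and part (d) follows Auer et al. (2002).

## B Analysis and Proof

### B.1 Auxiliary results

Consider two laws $P,Q$ of a process with steps $u=1,\dots,L$. In each step, actions and coins are first drawn by a rule common to both laws. An observation is then drawn, from a distribution that may differ between them.

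Let $h_u^2$ be the squared Hellinger distance between the two conditional distributions of observation $u$. Let $y_u\ge0$ be the square root of their likelihood ratio, $P$ over $Q$, at the observed outcome. If the process has ended, set $h_u=0$ and $y_u=1$. In this subsection, expectations are under $Q$, and $\mathbb E_u$ conditions on everything before observation $u$. Define
$$W_u=\prod_{k\le u}y_k^2,\qquad X=\sum_uh_u^2,\qquad x=\mathbb EX.$$

**Lemma 2.** *(a) $x\le4L\,H^2(P,Q)$. (b) $H^2(P,Q)\le10x$. (c) If each conditional distribution under $P$ is absolutely continuous with respect to that under $Q$, then*
$$\mathbb E\Big|W_L-1-\sum_u(y_u^2-1)\Big|\le410\,x.$$

*Proof.* We have $\mathbb E_uy_u=1-h_u^2$ and $\mathbb E_uy_u^2\le1$. For a stopping time $\zeta\le L$, it follows that
$$m(\zeta):=1-\mathbb E\sqrt{W_\zeta}=\mathbb E\sum_{u\le\zeta}\sqrt{W_{u-1}}\,h_u^2,\qquad \mathbb E(\sqrt{W_\zeta}-1)^2\le2m(\zeta).\tag{7}$$
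In particular, $m(\zeta)\le m(L)=H^2(P,Q)$.

(a) Since $1\le2\sqrt W+(\sqrt W-1)^2$ and $h_u^2\le1$,
$$\mathbb Eh_u^2\le2\,\mathbb E\big[\sqrt{W_{u-1}}h_u^2\big]+2m(L).$$
Summing over $u$ gives $x\le(2+2L)m(L)$.

(b) Let $\zeta$ be the first $u$ with $W_u>4$, or $L$ if there is none. By (7), $m(\zeta)\le2x$. Since $a\le2(a-1)^2$ for $a\ge2$,
$$m(L)-m(\zeta)\le\mathbb E\big[\sqrt{W_\zeta}\,\mathbf 1\{W_\zeta>4\}\big]\le4m(\zeta).$$

(c) Now $W$ is a martingale. Split $y_u^2-1=\xi_u+\xi_u'$, where
$$\xi_u=2(y_u-1+h_u^2),\qquad\xi'_u=(y_u-1)^2-2h_u^2.$$
Both terms have conditional mean zero. Also $\mathbb E_u\xi_u^2\le8h_u^2$ and $\mathbb E_u|\xi'_u|\le4h_u^2$.

Let $\zeta$ be the first $u$ with $W_u>2$, or $L$ if there is none. Put
$$U_t=\sum_{u\le t\wedge\zeta}W_{u-1}\xi_u,\qquad A=\sum_{u\le\zeta}W_{u-1}|\xi_u'|,\qquad Y=\min\Big\{1,\max_{u\le\zeta}|W_u-1|\Big\}.$$
Then $\mathbb EU_L^2\le32x$ and $\mathbb EA\le8x$. With $U^*=\max_t|U_t|$, Doob's inequality gives $\mathbb E(U^*)^2\le128x$. From $Y\le U^*+A$ and $Y\le1$ we get $Y^2\le YU^*+A$, and hence $Y^2\le(U^*)^2+2A$. Therefore $\mathbb EY^2\le144x$.

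Let $\psi_u=W_{u-1}\mathbf 1\{u\le\zeta\}-1$. It is known before observation $u$. It satisfies $|\psi_u|\le Y$, because $Y=1$ whenever $\zeta<L$. We have
$$W_L-1-\sum_u(y_u^2-1)=\sum_u\psi_u\xi_u+\sum_u\psi_u\xi_u'+(W_L-W_\zeta).$$

For the first term we use a classical inequality (Neveu, 1975, Chapter VII). A square-integrable martingale $Z$ with $Z_0=0$ and predictable quadratic variation $\langle Z\rangle$ satisfies $\mathbb E|Z_L|\le3\,\mathbb E\langle Z\rangle_L^{1/2}$. Thus
$$\mathbb E\Big|\sum_u\psi_u\xi_u\Big|\le3\,\mathbb E\big[Y\sqrt{8X}\big]\le3\sqrt{144\cdot8}\,x\le102x.$$
The second term has expected absolute value at most $4x$.

The third term vanishes unless $W_\zeta>2$. On that event, $Y=1$ and $W_\zeta\le2(W_\zeta-1)$. So
$$\mathbb E|W_L-W_\zeta|\le2\,\mathbb E\big[W_\zeta\mathbf 1\{W_\zeta>2\}\big]\le4\,\mathbb E\big[Y|U_L|+A\big]\le4\big(\sqrt{144\cdot32}+8\big)x\le304x.$$
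The three bounds sum to $410x$. □

### B.2 Proof of Proposition 1

Drop $b$ and $\sigma$ from the notation, and let $\tau,\tau'\sim b$ be independent. Add the alarm coins to every model. A tilde denotes the law of the process stopped at the first alarm, before the next observation.

Apply Lemma 2 to $\tilde P_\tau$ and $\tilde Q$, and write $x_\tau$ for its quantity $x$. By convexity, $\mathbb E_\tau H^2(K_\tau,K_b)\le v$ at each state–action pair. Hence
$$\mathbb E_\tau x_\tau\le\mathbb E_Q\sum_{u<\ell}v(x_u)\mathbf 1\{\text{no alarm before step }u\}=z.\tag{8}$$

(a) We have $\mathbb E_\tau(y_u^\tau)^2=1$ pointwise, since $K_b$ is the mean kernel. The linear terms in Lemma 2(c) therefore cancel on averaging over $\tau$. This gives $\mathbb E_{\tilde Q}|\mathbb E_\tau W_L^\tau-1|\le410z$, so the stopped laws are at total variation distance at most $205z$.

Outcomes without an alarm have the same probabilities in the stopped and unstopped processes. Outcomes with an alarm contribute at most $z$ to $\sum(Q-\mathbb E_\tau P_\tau)_+$. This proves (a).

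(b) Let $a_\tau$ be the alarm probability under $P_\tau$, and put $\tilde H_\tau^2=H^2(\tilde P_\tau,\tilde Q)$. By Cauchy–Schwarz, alarm outcomes contribute at most $\sqrt{a_\tau z}$ to $\sum(\tilde P_\tau\tilde Q)^{1/2}$. Data processing gives $\sqrt{a_\tau}\le\sqrt z+\sqrt2\,\tilde H_\tau$. Thus
$$H^2(P_\tau,Q)\le\tilde H_\tau^2+\sqrt{a_\tau z}\le\tfrac32\tilde H_\tau^2+2z.$$
Lemma 2(b) and (8) bound the average by $17z$.

(c) Let $X_{\tau\tau'}=\sum_{u<\ell}H^2(K_\tau(\cdot|x_u),K_{\tau'}(\cdot|x_u))$. By (1), $\sum_uv(x_u)\le2\,\mathbb E_{\tau'}X_{\tau\tau'}$ for every $\tau$. Using $Q\le2P_\tau+2(\sqrt Q-\sqrt{P_\tau})^2$, we get
$$z\le2\,\mathbb E_{P_\tau}\sum_uv(x_u)+4H^2(P_\tau,Q)\le(4+40)\,\mathbb E_{\tau'}\mathbb E_{P_\tau}X_{\tau\tau'}.$$
The last step uses convexity and Lemma 2(b), with $P_\tau$ as the base law. Average over $\tau$ and apply Lemma 2(a). This gives $z\le176L\,\mathbb EH^2(P_\tau,P_{\tau'})$, and (1) completes the proof. □

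### B.3 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Minimizing (4) is a partially observed control problem with horizon $L$. The time and state are observed. The hidden state consists of $j$ and a bit recording whether an alarm has rung, so it has at most $4p$ values. The first alarm costs $-\lambda$. For (5), only the bit is hidden.

Every continuation cost has absolute value at most $D'=2L+\lambda$. The value of a fixed continuation policy is linear in the belief about the hidden state, and so is $D'$-Lipschitz in $\ell_1$. The optimal value is a minimum of such functions and is also $D'$-Lipschitz.

Choose a grid that approximates every belief within $\kappa=\varepsilon/(2(L+1)D')$ in $\ell_1$. Run backward induction, rounding the belief initially and after each Bayes update. The controller stores the rounded belief. It leaves this belief unchanged after an observation of zero predicted probability.

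By induction and the Lipschitz bound for the optimal value, the computed value exceeds the optimum by at most $(L+1)D'\kappa$. By induction and the Lipschitz bound for fixed continuations, the controller's true value exceeds the computed value by at most the same amount. The total error is at most $\varepsilon$. The grid has $O(p/\kappa)^{4p}$ points for (4) and $O(1/\kappa)$ points for (5). □

*Proof of Proposition 3.* For gains in an interval of length $D$, the exponential weights bound (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) gives, for every $(i,\tau)$,
$$\sum_n\hat G_n(i,\tau)\le\sum_n\langle w_n,\hat G_n\rangle+D\sqrt{R\log(Mp)/2}.$$
The estimates are conditionally unbiased. Take expectations and divide by $R$. The right side becomes at most $(\alpha-\varepsilon)+\varepsilon$. □

### B.4 Proofs of Lemma 1 and Proposition 4

*Proof of Lemma 1.* Let $V$ be the value function of $\pi$ for cost $c_i$ in task $\tau$, and put $h=V-V(s^\circ)$. If $\zeta$ is the next arrival time at $s^\circ$, then
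$$h(s)=\mathbb E_s\sum_{u<\zeta}\gamma^u\big(c_i(o_u)-V(s^\circ)/T\big).$$
Hence $|h|\le\varphi$. Since $\mathbb E_{\rho_\tau}V\le d_{i,\tau}$ and $V\le T$, it follows that $V(s^\circ)\le Tg_{i,\tau}$. The Markov property now gives
$$f_{i,\tau}(\pi)=\big(V(s^\circ)-Tg_{i,\tau}\big)(1-\mathbb E\gamma^\ell)+(h-\varphi)(s_0)+\mathbb E\big[\gamma^\ell(\varphi-h)(s_\ell)\big]\le2B\,\mathbb P(s_\ell\ne s^\circ).$$
By Markov's inequality, each stretch of $2B$ steps reaches $s^\circ$ with conditional probability at least $1/2$. Therefore $\mathbb P(s_\ell\ne s^\circ)\le1/(2T)$. □

*Proof of Proposition 4.* Fix $\tau$, $i$ and $t$, and write $g=g_{i,\tau}$. Let $t_1<t_2<\cdots$ be the block starts strictly after $t$. Let $F^{(k)}$ be the value of $F_i^g$ in the block starting at $t_k$, and let $\sigma_k$ be its policy. The terms in $\varphi$ telescope, so
$$\sum_{u\ge0}\gamma^u\big(c_i(o_{t+u})-g\big)\le L+B+\sum_k\gamma^{t_k-t}F^{(k)}.$$
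We have $Tg\le d_{i,\tau}+B$ and $\sum_k\gamma^{t_k-t}\le T$. Thus (2) gives
$$V_{i,\tau}(t)\le d_{i,\tau}+2B+L+\alpha T+\Lambda\,\mathbb E_\tau\Big[\sum_kH^2(P_\tau^{\sigma_k},\hat P^{\sigma_k})\,\Big|\,\mathcal F_t\Big].$$

In task $\tau$, both $1/\beta_t(\tau)$ and its logarithm are nonnegative supermartingales. Given the past and $\sigma_k$, the expected decrease of $\log(1/\beta(\tau))$ over block $k$ is
$$D_{KL}(P_\tau^{\sigma_k}\|\hat P^{\sigma_k})\ge2H^2(P_\tau^{\sigma_k},\hat P^{\sigma_k}).$$
The conditional expectation of the Hellinger sum is therefore at most $\frac12\log(1/\beta_t(\tau))$.

Finally, $1/\beta_0(\tau)=M$, which gives the bound on $J_{c_i,\tau}$. The maximal inequality for nonnegative supermartingales gives $\sup_t1/\beta_t(\tau)\le M/\delta$ with probability at least $1-\delta$. □

### B.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Fix $w$, and put $z=\sum_j\omega_jz_{b_j}$. Each $F_j$ varies over an interval of length $2L$. Thus (3) and Proposition 1(a) give $|f_w-\hat f_w-\lambda z|\le412Lz$. Since $\lambda=500L$,
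$$\hat f_w(\sigma)\le f_w(\sigma)\le\hat f_w(\sigma)+2\lambda z(\sigma)\qquad\text{for every }\sigma.$$
Proposition 2 and Lemma 1 yield
$$f_w(\sigma_w)\le\hat f_w(\pi^\circ)+\varepsilon+2\lambda z(\sigma_w)\le2\varepsilon+2\lambda z(\sigma_w).$$
Apply Proposition 1(c) to each $b_j$, with $P'=\hat P^{\sigma_w}$. This gives
$$2\lambda z(\sigma_w)\le\Lambda\,\mathbb E_wH^2(P_\tau^{\sigma_w},\hat P^{\sigma_w}).$$
Hence $\mathbb E_wG_{i,\tau}(\sigma_w)\le2\varepsilon$. By Proposition 3, (2) holds with $\alpha=3\varepsilon$. Since $\alpha T=3B$ and $\Lambda=O(L^2)$, Proposition 4 gives both bounds. Efficiency follows from Proposition 2, because $R$ is polynomial. □

*Proof of Theorem 2.* Fix $w$ and write $z=z_b$. By Proposition 1(b), every $\sigma$ satisfies
$$\big|f_w(\sigma)-\mathbb E_{Q_b^\sigma}\bar F\big|\le2L\,\mathbb E_{\tau\sim b}\mathrm{TV}(P_\tau^\sigma,Q_b^\sigma)\le12L\sqrt{z(\sigma)}.\tag{9}$$

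We claim that one of the $N$ policies, say $\pi$, satisfies
$$\mathbb E_{Q_b^\pi}\bar F\le\varepsilon+12L\sqrt{Nz(\pi)}.$$
For $N=1$, this follows from (9) and Lemma 1. For $N>1$, choose $\pi$ that serves a set of tasks of $b$-mass at least $1/N$. The budgets are common, so Lemma 1 gives $\mathbb E_{P_\tau^\pi}\bar F\le\varepsilon$ for each task in this set. Conditioned on this set, the mean of $H^2(P_\tau^\pi,Q_b^\pi)$ is at most $17Nz(\pi)$. The claim follows as in (9).

Now $12L\sqrt{Nz}-\lambda z\le36L^2N/\lambda$, so $\hat f_w(\sigma_w)\le2\varepsilon+36L^2N/\lambda$. Applying (9) again gives
$$f_w(\sigma_w)\le2\varepsilon+72L^2N/\lambda+2\lambda z(\sigma_w).$$
By Propositions 1(c) and 3, (2) holds with $\alpha=3\varepsilon+72L^2N/\lambda$. Proposition 4 bounds the violation by
$$5B+L+72L^2NT/\lambda+352\lambda L\log(M/\delta).$$
Substituting $\lambda$ gives the stated bound. Efficiency follows from Proposition 2. □

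### B.6 Proof of Theorem 3

Parts (a) and (b) use a theorem of Håstad (2001): it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies $9/10$ of the clauses. We run algorithms with a time limit and supply default actions, so they define policies on all inputs and histories.

**Part (a).** There are two tasks, $\tau\in\{0,1\}$, with budget zero. From $s^\circ$, the process moves to a uniformly random clause, where the agent selects a literal. If giving its variable the value $\tau$ makes the literal true, the process moves to that variable's state. Otherwise it moves to a dummy state. At a variable state, the agent chooses a bit and pays $1$ if it differs from $\tau$. Variable and dummy states lead back to $s^\circ$. All other costs are zero.

A satisfying assignment gives a stationary policy with zero cost in both tasks. Conversely, a stationary policy defines a random assignment. The sum of its two expected costs per excursion is the probability that the selected literal is false. This is at least the expected fraction of unsatisfied clauses.

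Each expected excursion cost is multiplied by $\gamma^2/(1-\gamma^3)\ge T/7$. So violation at most $T/140$ implies that some assignment satisfies $9/10$ of the clauses. Evaluating the returned policy decides the gap problem. □

**Part (b).** Pad the formula so that its number $n$ of variables is at least its number $m$ of clauses. A task is a list of $k$ clauses, so $M=m^k$. Set $B=2n+1$ and $T=kB$, with budget zero.

From $s^\circ$, the process enters a uniformly random corridor $l\in\{1,\dots,k\}$. For $n$ steps, the agent assigns the variables in order. The state records $l$, the position, and a flag showing whether the task's $l$-th clause is already satisfied. For $n$ more steps, the agent pays $1$ per step if the flag is down. It then returns home. A satisfying assignment gives a common policy with zero cost.

Simulate an efficient meta-policy on a uniformly random task. In each of the first $\lceil k/2\rceil$ excursions, compute the assignment it would produce, with the same coins, if the flag stayed down.

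Suppose that, with probability at least $3/4$, none of these assignments satisfies $9/10$ of the clauses. Each of these excursions enters a new corridor with probability at least $1/2$. The clause of a new corridor is uniform and independent of the computed assignment. So the flag stays down with probability at least $\frac14\cdot\frac1{10}$. Since $\gamma^{kB}\ge1/4$, the mean discounted cost is at least
$$\frac k2\cdot\frac1{40}\cdot\frac n4>\frac{kB}{1000}.$$
Hence violation at most $kB/1000$ produces an assignment satisfying $9/10$ of the clauses with probability above $1/4$. This implies NP = RP. □

**Part (c).** We use a theorem of Manurangsi (2017). There is $c>0$ such that, under ETH, no polynomial-time algorithm given an $n$-vertex graph and an integer $\bar k$ distinguishes these cases:

- *Yes:* the graph has a $\bar k$-clique.
- *No:* every $\bar k$-vertex subgraph has edge density at most $\vartheta=n^{-1/(\log\log n)^c}$.

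The proof is a subexponential-time reduction from 3-SAT. It therefore also excludes randomized algorithms under randomized ETH.

*Preparation.* We may assume $\bar k\ge\vartheta^{-1/2}$, since otherwise a No graph has no edges. Add isolated vertices to make $n$ a power of two. Let $k$ be the largest odd integer at most $\bar k/(8\log n)$. Assign the vertices independently and uniformly to groups $U_1,\dots,U_k,V_1,\dots,V_k$. Answer No if a group is empty.

In the Yes case, every group meets the clique with probability $1-o(1)$. In the No case, any choice of one vertex per group spans at most $\vartheta'k^2$ edges, where $\vartheta'=O(\vartheta\log^2n)$.

Choose an integer $a\ge2/\eta$, and set
$$T=n^{2a},\quad\mu=T^{-1/2},\quad M=p=32n^8T,\quad B=k+2,\quad\kappa=n^{-2}\,\mathbb E|\xi_1+\dots+\xi_k|,$$
where the $\xi_t$ are fair signs. Then $n^{-2}\le\kappa\le1$ and $n^2\kappa=\Omega(\sqrt k)$. For large $n$, we also have $B\le n\le T^\eta$ and $M\le T^3$.

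Index both tasks and constraints by the field $\mathbb F_M$. For $l=(l_1,l_2)\in\mathbb F_M^2$, read the first $\log_2(2n^2)$ bits of $l_1\tau+l_2$ as a triple
$$\theta_l(\tau)=(u^\tau,v^\tau,\chi^\tau)\in[n]\times[n]\times\{\pm1\}.$$
For uniform $l$, these triples are uniform and pairwise independent across $\tau$.

*The tasks.* Let $\mathrm{adj}$ be the adjacency indicator. An excursion has $B$ steps.

1. The process leaves $s^\circ$ and draws a uniform label $l$, which stays in the state.
2. For $t=1,\dots,k$, the agent picks $u_t\in U_t$. It sees a sign $\xi_t$ with mean $\mu\chi^\tau\mathbf 1\{u_t=u^\tau\}\,\mathrm{adj}(u^\tau,v^\tau)$. The state records $t$ and the running sum. The last of these steps also adds an independent uniform index $t'\in[k]$ to the state.
3. The agent picks $v\in V_{t'}$ and a sign $\chi$. It sees a sign $\xi'$ with mean $\mu\chi^\tau$ and returns home. The costs of this step are
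$$c_i=\tfrac12+\tfrac14\chi^i\big(\kappa\xi'-\chi\mathbf 1\{v=v^i\}\big).$$

All other costs are $1/2$, and all budgets are $T/2$. The cost vector is a function of $(l,v,\chi,\xi')$, so it reveals nothing further.

Let $\mathbb E_0$ refer to the model in which all signs are fair. Fix the past and $l$. Let $\Psi(\theta)\in[-1,1]$ be the conditional mean of $\chi^\tau\chi\mathbf 1\{v=v^\tau\}$ when the hidden triple is $\theta$. At most one group contains $u^\tau$, so the likelihood ratio of step 2 is exactly
$$1+\mu\chi^\tau\,\mathrm{adj}(u^\tau,v^\tau)\sum_t\xi_t\mathbf 1\{u_t=u^\tau\}.$$
The mean of $\Psi$ over uniform $\theta$ is therefore
$$\bar\Psi=\frac\mu{n^2}\,\mathbb E_0[\chi Y_v\mid\text{past},l],\qquad Y_v=\sum_t\xi_t\,\mathrm{adj}(u_t,v).\tag{10}$$

*The Yes case.* Always choose fixed clique vertices, and take $\chi=\mathrm{sign}(\sum_t\xi_t)$. This policy is stationary and ignores $l$. By (10), $\bar\Psi=\mu\kappa$, so cost $i=\tau$ has mean $1/2$. For $i\ne\tau$, pairwise independence makes $\chi^i$ a fair sign independent of the factor it multiplies. That cost also has mean $1/2$. Thus Assumptions 1 and 2 hold.

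*The No case: one excursion.* Consider any policy, and put $D_v=\sum_t\mathrm{adj}(u_t,v)$. Under $\mathbb E_0$, for each $y>0$, the variables $\exp(\pm yY_v-y^2D_v/2)$ have mean at most one, even when the $u_t$ are adaptive. Therefore
$$\mathbb E_0\max_v\big(|Y_v|-yD_v/2\big)\le\log(2n)/y.$$
On every path, $\frac1k\sum_{t'}\max_{v\in V_{t'}}D_v\le\vartheta'k$. Optimizing over $y$ gives
$$\mathbb E_0[\chi Y_v]\le\sqrt{2\vartheta'k\log(2n)}=o(\sqrt k).$$
These estimates hold conditionally on the past and $l$. Hence $\bar\Psi\le\mu\kappa/4$ for large $n$.

*The No case: earlier excursions give little help.* Let $W_\tau$ be the likelihood ratio of the first $e$ excursions relative to the fair model. Each excursion has at most two biased signs. So $\mathbb E_0W_\tau=1$ and $\mathbb E_0W_\tau^2\le(1+\mu^2)^{2e}$.

The next label $l$ is independent of the past. Pairwise independence and Cauchy–Schwarz give, as in the leftover hash lemma (Impagliazzo et al., 1989),
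$$\mathbb E_0\sum_\theta\Big|\frac1M\sum_\tau W_\tau\Big(\mathbf 1\{\theta_l(\tau)=\theta\}-\frac1{2n^2}\Big)\Big|\le\sqrt{\frac{2n^2}M}\,(1+\mu^2)^e\le\frac{\mu\kappa}{4B}(1+\mu^2)^e.$$
In excursion $e+1$, it follows that
$$\frac1M\sum_\tau\mathbb E_\tau\big[\chi^\tau\chi\mathbf 1\{v=v^\tau\}\big]=\mathbb E_0\Big[\frac1M\sum_\tau W_\tau\Psi(\theta_l(\tau))\Big]\le\frac{\mu\kappa}4+\frac{\mu\kappa}{4B}(1+\mu^2)^e.$$

Now use $\sum_e\gamma^{eB}\ge T/B$, $(1+\mu^2)\gamma^B\le\gamma$ and $\gamma^{B-1}\ge1/2$. For large $n$,
$$\frac1M\sum_\tau\Big(J_{c_\tau,\tau}-\frac T2\Big)\ge\frac18\Big(\frac{3\mu\kappa T}{4B}-\frac{\mu\kappa T}{4B}\Big)\ge\frac{\sqrt T}{16n^3}\ge2T^{1/2-\eta}.$$

The instance has size polynomial in $n$. A meta-policy with the claimed guarantee makes the left side at most $T^{1/2-\eta}$ in the Yes case. Polynomially many truncated simulations estimate that quantity within $1/4$ with high probability. They therefore distinguish the two cases. □

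**Part (d).** Take one state and $N$ actions, and set $\mu=\sqrt{N/T}/8$. In task $\tau$, action $\tau$ has Bernoulli cost with mean $1/2-\mu$. The other actions have mean $1/2$. The budget is $(1/2-\mu)T$.

Let $\zeta$ be independent, with $\mathbb P(\zeta=t)=(1-\gamma)\gamma^t$. The initial violation in task $\tau$ is $\mu T\,\mathbb P_\tau(a_\zeta\ne\tau)$.

In the model with all means $1/2$, some action $\tau$ has $\mathbb P_0(a_\zeta=\tau)\le1/N$. Its expected number of uses before $\zeta$ is at most $T/N$. The KL divergence from this model to task $\tau$, on histories up to $a_\zeta$, is thus at most $4\mu^2T/N=1/16$. Pinsker's inequality gives $\mathbb P_\tau(a_\zeta=\tau)\le3/4$. The violation is at least $\mu T/4=\sqrt{NT}/32$. □

## C Limitations and Future Works

The test task must belong to a finite family of known models. Generalization from sampled tasks is not addressed. Safety refers to conditional expected discounted cost, so individual trajectories may still be costly. The reward guarantee compares with levels attained by a common safe policy, not with each task's own optimum.

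Theorem 1 is informative only when $T$ is much larger than $B^2\log M$. Its constants are large, and we report no experiments. A factor of about $B$ separates its bound from that of Theorem 3(b). It also remains open whether rapid mixing, without a frequently visited home state, suffices for polylogarithmic violation.
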